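# Strong mixing of stationary determinantal point processes of norm less than one, without decay assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a stationary determinantal point process on $\mathbb R^d$ whose Hermitian kernel has operator norm less than one is $\rho$-mixing, hence strongly mixing, uniformly in the size and shape of the two regions. Neither decay of the kernel nor continuity of its Fourier transform is required. The condition on the norm cannot be dropped: for every non-zero convolution kernel that is a projection, the mixing coefficients take their largest possible values at all distances. Other kernels of norm one are left open. As applications we obtain a Lindeberg theorem for local functionals and Student confidence intervals for arbitrary asymptotically normal estimators.

## 1. Introduction

Determinantal point processes (DPPs) go back to Macchi [21] and are now standard models for regular point patterns, see [15, 26] for their theory and [19] for their use in spatial statistics. Inference usually rests on one realization observed in a large window. One therefore needs to know to what extent distant parts of the pattern are independent.

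Biscio and Lavancier [2] approached this question through Brillinger mixing, a summability condition on the cumulant measures, and Heinrich [13] obtained a stronger form of it for integrable kernels. Poinas, Delyon and Lavancier [24] then bounded the $\alpha$-mixing coefficients, and Poinas [23] the $\beta$-mixing coefficients. These bounds grow with the volume of at least one of the two regions, so they say nothing about two large regions. The limit theory of [4, 9] assumes a rapidly decaying kernel, and Bufetov's recent estimate [7] concerns multiplicative functionals. Without decay, one knows mixing in the ergodic sense [26], tail triviality [8] and, on $\mathbb Z^d$, the Bernoulli property [20]. On $\mathbb Z$, mixing between the whole past and the whole future is known for non-degenerate symbols in the Sobolev space $H^{1/2}$ [11, 25], a condition which excludes jumps.

We prove that **every stationary DPP with a Hermitian kernel of norm less than one is $\rho^*$-mixing** (Theorem 3.2). That is, the largest correlation between square integrable statistics of two regions tends to zero with their distance, uniformly over all regions, which may be unbounded and interlaced. For the parametric families of [19], the assumption just says that the intensity is below its maximal admissible value. It also holds for any stationary Hermitian DPP once each point has been deleted independently with a fixed positive probability, however small. In contrast, the sine process and the most repulsive DPP of [3] have $\rho^*$-coefficient equal to one at all distances (Theorem 3.4). For $d\ge2$ one cannot hope for the analogous $\beta$-mixing property, which forces a finite range of dependence [5].

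The result goes against the usual analogy with Gaussian processes. A stationary Gaussian sequence whose spectral density has a jump is never strongly mixing [14, 18]. Likewise, for a multiple of the sine kernel, the block of the kernel joining two distant regions does not become small in operator norm. No estimate through that norm can therefore prove the theorem. Our proof expands a covariance into a series whose tail is geometrically small. Each remaining term is written as an average over the process itself, and this allows us to replace the operator norm of the block by the $L^2$ norms of its columns.

Section 2 fixes the notation and Section 3 contains the main results. Two statistical applications are given in Section 4. The inequality on which the main theorem rests is proved in Section 5, and projection kernels are treated in Section 6.

## 2. Preliminaries

### 2.1. Determinantal point processes

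Let $\mathcal H=L^2(\mathbb R^d)$, with inner product linear in the second argument. Throughout, a *kernel* is a self-adjoint, locally trace class operator $K$ on $\mathcal H$ with $0\le K\le I$. For bounded $\Lambda$ the operator $\mathbf 1_\Lambda K^{1/2}$ is Hilbert–Schmidt. Hence there is a measurable map $x\mapsto\varphi_x\in\mathcal H$, locally square integrable, such that $(K^{1/2}u)(x)=\langle\varphi_x,u\rangle$ almost everywhere. We use the integral kernel $K(x,y)=\langle\varphi_x,\varphi_y\rangle$ and note that
$$\int|\langle\varphi_x,u\rangle|^2dx\le\|u\|^2,\qquad u\in\mathcal H. \tag{2.1}$$

**Definition 2.1.** A simple point process $\mathbf X$ is a DPP with kernel $K$, written $\mathbf X\sim DPP(K)$, if its joint intensities are $\det[K(x_i,x_j)]_{i,j\le k}$ for all $k\geq1$.

This process exists and its joint intensities determine its law [21, 26]. For $g$ real, bounded and of bounded support, put
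$$e_g(\mathbf x)=\prod_{x\in\mathbf x}(1+g(x)),\qquad S_g=K^{1/2}gK^{1/2}=\int g(x)\,\varphi_x\langle\varphi_x,\cdot\rangle\,dx .$$
Then $\mathbb E\,e_g(\mathbf X)=\det(I+S_g)$, see [25]. The *$p$-thinning* of $\mathbf X$, which keeps each point independently with probability $p$, is $DPP(pK)$.

We call $\mathbf X$ *stationary* if its law is translation invariant. In this case, almost everywhere, $K(x,x)$ equals the intensity $\tau$, which we assume positive, and $|K(x,y)|^2=h(x-y)$, where $1-h/\tau^2$ is the pair correlation function. By (2.1), $\int h\le\tau$.

The main examples are the convolution kernels $K(x,y)=C(x-y)$, where $C$ is the Fourier transform of an integrable function $f$ with values in $[0,1]$. For these, $\|K\|=\operatorname{ess\,sup}f$, and $K$ is a projection exactly when $f$ is an indicator function.

If $\|K\|<1$, the process has a *Papangelou intensity* [12]. This is a function $\lambda\ge0$ such that, for all measurable $H\ge0$,
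$$\mathbb E\sum_{y\in\mathbf X}H(y,\mathbf X\setminus y)=\mathbb E\int H(y,\mathbf X)\,\lambda(y,\mathbf X)\,dy. \tag{2.2}$$
It is unique up to null sets of $dy\otimes\mathbb P$. We construct it again in Lemma 5.1.

### 2.2. Mixing coefficients

For a Borel set $A$, let $\mathcal F_A$ be the $\sigma$-algebra generated by $\mathbf X\cap A$, and let $\mathbf X(A)$ be the number of points in $A$. Set
$$\rho_{\mathbf X}(A,B)=\sup|\operatorname{Corr}(F,G)|,\qquad \alpha_{\mathbf X}(A,B)=\sup|\mathbb P(U\cap V)-\mathbb P(U)\mathbb P(V)|.$$
The first supremum is over non-constant real $F\in L^2(\mathcal F_A)$ and $G\in L^2(\mathcal F_B)$, the second over events $U\in\mathcal F_A$ and $V\in\mathcal F_B$.

**Definition 2.2.** Let $\rho^*(r)$ and $\alpha^*(r)$ be the suprema of these coefficients over all Borel sets $A,B$ at distance at least $r$. The process is *$\rho^*$-mixing* if $\rho^*(r)\to0$ as $r\to\infty$.

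We always have $4\alpha^*(r)\le\rho^*(r)\le1$. The coefficient $\alpha^*$ is denoted $\alpha_{\infty,\infty}$ in [24].

## 3. Main results

We begin with an inequality that needs no stationarity. It is stated for a thinned process. This is no restriction, since a DPP whose kernel has norm at most $p^2$ is the $p$-thinning of one whose kernel has norm at most $p$.

**Proposition 3.1.** *Let $0<p<1$, let $\mathbf Y\sim DPP(K)$ with $\|K\|\le p$ and Papangelou intensity $\lambda$, and let $\mathbf X$ be the $p$-thinning of $\mathbf Y$. For disjoint Borel sets $A,B$ and $\eta>0$, put*
$$\varepsilon^2=\operatorname*{ess\,sup}_{y\in B}\int_A\frac{|K(x,y)|^2}{K(y,y)}\,dx,\qquad \kappa(\eta)=\operatorname*{ess\,sup}_{y\in B}\ \mathbb P\big(0<\lambda(y,\mathbf Y)<\eta K(y,y)\big),$$
*with $0/0=0$. Then, for every integer $N\ge1$,*
$$\rho_{\mathbf X}(A,B)\le p^N+\frac{N^2}{(1-p)^{3N}}\Big(\sqrt{\kappa(\eta)}+\frac\varepsilon\eta\Big). \tag{3.1}$$

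The proof is given in Section 5. The event $\{\lambda=0\}$ does not enter $\kappa$, so no insertion tolerance is needed. This is what allows the following general statement.

**Theorem 3.2.** *A stationary DPP on $\mathbb R^d$ with a Hermitian kernel of norm less than one is $\rho^*$-mixing. In particular $\alpha^*(r)\to0$.*

*Proof.* Write the process as the $p$-thinning of $\mathbf Y\sim DPP(K)$, as in Proposition 3.1. The joint intensities of $\mathbf Y$ are constant multiples of those of $\mathbf X$, so $\mathbf Y$ is stationary. Let $\tau$ and $h$ refer to $\mathbf Y$. If $A$ and $B$ are at distance at least $r$, then
$$\varepsilon^2\le\tau^{-1}\int_{|x|\ge r}h(x)\,dx,$$
which tends to zero because $h$ is integrable.

For each $z$, the function $(y,\mathbf x)\mapsto\lambda(y+z,\mathbf x+z)$ also satisfies (2.2) for $\mathbf Y$, so it agrees with $\lambda$ almost everywhere. Thus $y\mapsto\mathbb P(0<\lambda(y,\mathbf Y)<\eta\tau)$ agrees almost everywhere with each of its translates. It is therefore almost everywhere equal to a constant $\kappa_0(\eta)$. The events involved decrease to the empty set as $\eta\downarrow0$, so $\kappa_0(1/n)\to0$. By (3.1),
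$$\limsup_{r\to\infty}\rho^*(r)\le p^N+N^2(1-p)^{-3N}\sqrt{\kappa_0(1/n)}.$$
Let $n\to\infty$ and then $N\to\infty$. ∎

The argument also applies to the stationary DPPs on $\mathbb Z^d$ of [20, 25]. Their kernel is $\hat f(i-j)$, where the symbol $f$ is a measurable function from the torus to $[0,1]$.

**Corollary 3.3.** *The DPP on $\mathbb Z^d$ with symbol $f$ is $\rho^*$-mixing if $\operatorname{ess\,sup}f<1$ or $\operatorname{ess\,inf}f>0$. If $\delta\le f\le1-\delta$ for some $\delta>0$, there are $c,\gamma>0$ depending only on $\delta$ such that*
$$\rho^*(r)\le c\Big(\sum_{|j|\ge r}|\hat f(j)|^2\Big)^{\gamma},\qquad r\ge1 .$$

*Proof.* The complement of the process has symbol $1-f$, so we may assume $0\not\equiv f\le p^2<1$. Apply Proposition 3.1 to $K(x,y)=p^{-1}\hat f(\lfloor x\rfloor-\lfloor y\rfloor)$. The process $\mathbf X$ has at most one point in each unit cell, and the occupied cells form the discrete DPP. By Lemma 5.1, $\lambda(y,\mathbf Y)$ depends on $y$ only through its cell. The preceding proof then goes through with integer translations.

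If moreover $f\ge\delta$, then $\|\sum_j a_j\varphi_j\|^2\ge\delta\sum_j|a_j|^2$ for $j$ ranging over $\mathbb Z^d$. Formula (5.4) below, in which $R\ge I$, shows that $\lambda$ is either zero or at least $\delta$. Hence $\kappa(\delta)=0$. It remains to take $p^2=1-\delta$ and $N$ a small multiple of $\log(1/\varepsilon)$ in (3.1). ∎

Thinning cannot be omitted, as the next theorem shows. It is proved in Section 6.

**Theorem 3.4.** *Let $K(x,y)=C(x-y)$, where $C$ is the Fourier transform of $\mathbf 1_E$ and $0<|E|<\infty$. Then $DPP(K)$ satisfies $\alpha^*(r)=1/4$ and $\rho^*(r)=1$ for all $r>0$. Consequently, for $0<p\le1$, $DPP(pK)$ is $\rho^*$-mixing if and only if $p<1$.*

We expect that projections are the only convolution kernels for which $\rho^*$-mixing fails. We have not proved this: our argument does not reach the non-projection kernels of norm one.

Two examples explain the form of (3.1).

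*The operator norm is too large.* Let $C(x)=p\sin(\pi x)/(\pi x)$, $A=[0,r]$ and $B=[2r,3r]$, with $r$ an integer. Testing on the restrictions of $e^{i\pi x}$ to $A$ and $B$ gives $\|\mathbf 1_AK\mathbf 1_B\|\ge p/(6\pi)$ for every $r$. On the other hand $\varepsilon^2=O(1/r)$.

*The pair correlation alone is not enough.* Take $2n$ disjoint unit intervals. Let $A$ be the union of the first $n$ and $B$ the union of the others. Let $w$ equal $\pm(2n)^{-1/2}$ on the two halves of each interval and zero elsewhere. Let $2K$ be the projection onto the span of $w$ and the indicators of the intervals. Then $\varepsilon^2\le1/(8n)$. The restriction of $K$ to one interval has eigenvalues $1/2$ and $1/(4n)$, and its restriction to two intervals has rank three. So each interval contains two points with probability $1/(8n)$, and at most one does. The events that this happens in $A$ and in $B$ have correlation $-1/7$ for every $n$. Hence the term $\kappa$ cannot be removed from (3.1).

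## 4. Statistical applications

In this section $\mathbf X$ is a stationary DPP with a Hermitian kernel of norm less than one. Limit theorems under $\rho^*$-mixing typically need no mixing rate [6, 22], so Theorem 3.2 can be used as it stands.

### 4.1. A Lindeberg theorem for local functionals

The central limit theorem [24, Theorem 3.1] requires moments of order $2+\delta$ and a polynomial decay of the kernel depending on $\delta$. In our setting both requirements disappear.

**Proposition 4.1.** *Fix $L>0$. For each $n$, let $I_n\subset\mathbb Z^d$ be finite, and for $i\in I_n$ let $Z_{n,i}$ be a centred function of $\mathbf X\cap(i+[-L,L]^d)$. Assume that*
$$\sup_n\sum_i\mathbb EZ_{n,i}^2<\infty,\qquad \operatorname{Var}\sum_iZ_{n,i}\to\sigma^2,\qquad \sum_i\mathbb E\big[Z_{n,i}^2\mathbf 1_{\{|Z_{n,i}|>t\}}\big]\to0\quad\text{for all }t>0.$$
*Then $\sum_iZ_{n,i}$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

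*Proof.* We may assume $\sigma>0$. We use the following special case of [22, Theorem 2.1]. Consider a centred triangular array whose row sums have variance tending to $\sigma^2$, whose rows have bounded sums of variances, and which satisfies the Lindeberg condition. Suppose that the maximal correlation between two subfamilies of a row, with indices at distance at least $k$, tends to zero as $k\to\infty$, uniformly over the rows. Then the row sums converge to $\mathcal N(0,\sigma^2)$.

Choose $r_0$ with $\rho^*(r_0)\le1/2$. Statistics $U,V$ of two regions at distance at least $r_0$ satisfy $\operatorname{Var}(U+V)\le3\operatorname{Var}(U-V)$. Averaging over random signs, as in [6], gives $\operatorname{Var}\sum U_j\le3\sum\operatorname{Var}U_j$ for regions at mutual distance at least $r_0$. Splitting $\mathbb Z^d$ into finitely many sublattices, we obtain a constant $c$ such that
$$\operatorname{Var}\sum_{i\in I}Z_{n,i}\le c\sum_{i\in I}\mathbb EZ_{n,i}^2\qquad\text{for all }I\subset I_n. \tag{4.1}$$

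For an integer $s$, tile $\mathbb Z^d$ by cubes of side $s^2$. In each cube, discard the indices having a coordinate among the first $s$ values. For a suitable translate of the tiling, the discarded indices carry at most a fraction $d/s$ of $\sum_i\mathbb EZ^2_{n,i}$. The remaining block sums depend on regions at mutual distance at least $s-2L$.

For fixed $s$ the block sums satisfy the Lindeberg condition, because each has a bounded number of terms. This remains true if $s=s_n\to\infty$ slowly enough. By (4.1), the discarded sum then tends to zero in $L^2$, and the variances of the blocks have a bounded sum.

List the blocks in any order. Two disjoint subfamilies of row $n$ have maximal correlation at most $\rho^*(s_n-2L)\to0$, and each row is finite. So the theorem quoted above applies. ∎

For example, take $Z_{n,i}=|I_n|^{-1/2}(F(\mathbf X-i)-\mathbb EF(\mathbf X))$, where $F$ is any square integrable local statistic and $|I_n|\to\infty$. Then only the convergence of the variance needs checking.

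### 4.2. Confidence intervals by splitting the window

The asymptotic variances of estimators for DPPs are often hard to evaluate. The splitting method of [16] avoids them, provided the estimates from different subwindows are asymptotically independent. Theorem 3.2 gives this for every estimator, local or not, with gaps that may grow arbitrarily slowly compared with the subwindows.

**Proposition 4.2.** *Let $T_n(\mathbf X)$ depend only on $\mathbf X\cap W_n$, and assume that $a_n(T_n(\mathbf X)-\theta)$ converges in distribution to $\mathcal N(0,\sigma^2)$, with $a_n,\sigma>0$. Fix $q\ge2$ and translates $W_n+z_{n,1},\dots,W_n+z_{n,q}$ whose mutual distances tend to infinity. Let $\bar T_n$ and $s_n^2$ be the sample mean and unbiased sample variance of the $q$ estimates $T_n(\mathbf X-z_{n,j})$. Then $\sqrt q\,(\bar T_n-\theta)/s_n$ converges to Student's distribution with $q-1$ degrees of freedom.*

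*Proof.* Let $r_n$ be the smallest of the mutual distances. The joint characteristic function of the $q$ normalized estimates differs from the product of the marginal ones by at most $4(q-1)\rho^*(r_n)$. The estimates thus converge jointly to independent $\mathcal N(0,\sigma^2)$ variables, and the continuous mapping theorem concludes. ∎

## 5. Proof of Proposition 3.1

Throughout, $\mathbf Y\sim DPP(K)$ with $\|K\|\le p<1$. Let $\mathcal G(A)$ be the set of measurable functions $g:\mathbb R^d\to[-1,0]$ vanishing outside a bounded subset of $A$. Let $\mathcal P(A)$ be the real linear span of the $e_g$, $g\in\mathcal G(A)$. It is an algebra of bounded functions that contains the constants and generates $\mathcal F_A$. Hence it is dense in real $L^2(\mathcal F_A)$, for any point process.

### 5.1. Complement on exterior powers and Papangelou intensities

The exterior power $\mathcal H^{\wedge k}$ carries the inner product
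$$\langle u_1\wedge\dots\wedge u_k,v_1\wedge\dots\wedge v_k\rangle=\det[\langle u_i,v_j\rangle].$$
An operator $T$ acts on it by $T^{\wedge k}(u_1\wedge\dots\wedge u_k)=Tu_1\wedge\dots\wedge Tu_k$, and $0\le T\le T'$ implies $T^{\wedge k}\le T'^{\wedge k}$. An orthonormal basis $(b_i)$ of $\mathcal H$ gives an orthonormal basis $(b_Q)$ of $\mathcal H^{\wedge k}$, indexed by the sets $Q$ of $k$ indices. For $\mathbf y=(y_1,\dots,y_k)$ we write $\varphi_{\mathbf y}=\varphi_{y_1}\wedge\dots\wedge\varphi_{y_k}$. We shall use Andréief's identity
$$\frac1{k!}\int\overline{\det[a_i(y_l)]}\,\det[a'_j(y_l)]\,d\mathbf y=\det[\langle a_i,a'_j\rangle].$$

In a bounded window, the next lemma is a variant of the mean projection formulas in [10, 17]. The passage to the whole space follows the martingale arguments of [8, 12].

**Lemma 5.1.** *There is a random operator $M=M(\mathbf Y)$ on $\mathcal H$, with $0\le M\le(1-p)^{-1}I$, such that for all $k\ge1$, $g\in\mathcal G(\mathbb R^d)$ and $u\in\mathcal H^{\wedge k}$,*
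$$\mathbb E\big[e_g(\mathbf Y)M^{\wedge k}u\big]=\det(I+S_g)\,\big((I+S_g)^{-1}\big)^{\wedge k}u. \tag{5.1}$$
*Moreover, for all measurable $H\ge0$,*
$$\mathbb E\sum^{\neq}_{\mathbf y\in\mathbf Y^k}H(\mathbf y,\mathbf Y\setminus\mathbf y)=\mathbb E\int H(\mathbf y,\mathbf Y)\,\langle\varphi_{\mathbf y},M^{\wedge k}\varphi_{\mathbf y}\rangle\,d\mathbf y. \tag{5.2}$$
*In particular $\lambda(y,\mathbf Y)=\langle\varphi_y,M\varphi_y\rangle$.*

*Proof.* Fix a bounded set $\Lambda$ and write $S_\Lambda=S_{\mathbf 1_\Lambda}$, so that $0\le S_\Lambda\le pI$. Put $R=(I-S_\Lambda)^{-1/2}$ and $\psi_x=R\varphi_x$. For $g\in\mathcal G(\Lambda)$, let
$$T=\int_\Lambda(1+g(x))\,\psi_x\langle\psi_x,\cdot\rangle\,dx,\qquad\text{so that}\qquad I+T=R(I+S_g)R.$$
We claim that, for $k\ge0$ and $u,v\in\mathcal H^{\wedge k}$,
$$\sum_{n\ge0}\frac1{n!}\int_{\Lambda^n}e_g(\mathbf x)\langle\psi_{\mathbf x}\wedge u,\psi_{\mathbf x}\wedge v\rangle\,d\mathbf x=\det(I+T)\,\big\langle u,((I+T)^{-1})^{\wedge k}v\big\rangle. \tag{5.3}$$
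Indeed, Andréief's identity gives $T^{\wedge n}=\frac1{n!}\int_{\Lambda^n}e_g(\mathbf x)\psi_{\mathbf x}\langle\psi_{\mathbf x},\cdot\rangle\,d\mathbf x$. Let $(b_i)$ be an eigenbasis of $T$, with eigenvalues $t_i$. The left side of (5.3) is then
$$\sum_{Q\text{ finite}}\Big(\prod_{i\in Q}t_i\Big)\langle b_Q\wedge u,b_Q\wedge v\rangle .$$
For $u=b_{Q'}$ and $v=b_{Q''}$ this equals $\mathbf 1_{\{Q'=Q''\}}\prod_{i\notin Q'}(1+t_i)$, and so does the right side. Both sides are bounded sesquilinear forms, so (5.3) follows.

The case $k=0$ identifies the Janossy densities of $\mathbf Y\cap\Lambda$ as $\det(I-S_\Lambda)\|\psi_{\mathbf x}\|^2$. Let $P_{\mathbf x}$ be the orthogonal projection onto $\{\psi_x:x\in\mathbf x\}^\perp$. Then
$$\langle\psi_{\mathbf x}\wedge u,\psi_{\mathbf x}\wedge v\rangle=\|\psi_{\mathbf x}\|^2\langle u,P_{\mathbf x}^{\wedge k}v\rangle .$$
Since $R(I+T)^{-1}R=(I+S_g)^{-1}$, formula (5.3) shows that $M_\Lambda=RP_{\mathbf Y\cap\Lambda}R$ satisfies (5.1) for all $g\in\mathcal G(\Lambda)$. Clearly $0\le M_\Lambda\le(1-p)^{-1}I$, and
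$$\langle\varphi_y,M_\Lambda\varphi_y\rangle=\operatorname{dist}\big(R\varphi_y,\ \operatorname{span}\{R\varphi_x:x\in\mathbf Y\cap\Lambda\}\big)^2. \tag{5.4}$$

The right side of (5.1) does not depend on $\Lambda$. Taking $k=1$ and $\Lambda_n=[-n,n)^d$, we see that $M_{\Lambda_n}u$ is a bounded $\mathcal H$-valued martingale for each $u$. It converges almost surely in norm. Using a countable dense set of vectors $u$, we obtain that $M_{\Lambda_n}$ almost surely converges strongly to an operator $M$. The exterior powers converge strongly too, and (5.1) follows by dominated convergence.

Finally, let $H(\mathbf y,\mathbf x)=a(\mathbf y)e_g(\mathbf x)$, with $a\ge0$ bounded and supported in $\Lambda^k$ and $g\in\mathcal G(\Lambda)$. In terms of the Janossy densities, the left side of (5.2) is
$$\det(I-S_\Lambda)\sum_{n\geq0}\frac1{n!}\int_{\Lambda^k}\int_{\Lambda^n}a(\mathbf y)e_g(\mathbf x)\|\psi_{\mathbf x}\wedge\psi_{\mathbf y}\|^2d\mathbf x\,d\mathbf y=\int a(\mathbf y)\,\mathbb E\big[e_g(\mathbf Y)\langle\varphi_{\mathbf y},M_\Lambda^{\wedge k}\varphi_{\mathbf y}\rangle\big]d\mathbf y .$$
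By (5.1) we may replace $M_\Lambda$ by $M$. The monotone class theorem extends (5.2) to all $H$. ∎

### 5.2. An expansion of the covariance

Let $D_yF(\mathbf x)=F(\mathbf x\cup y)-F(\mathbf x)$ and $D_{\mathbf y}=D_{y_1}\cdots D_{y_k}$. Let $\mathcal L_k$ be the Hilbert space of $\mathcal H^{\wedge k}$-valued functions on $\mathbb R^{dk}$ that are square integrable for $d\mathbf y/k!$. For $F\in\mathcal P(\mathbb R^d)$, define $w_kF\in\mathcal L_k$ by
$$w_kF(\mathbf y)=\mathbb E\big[D_{\mathbf y}F(\mathbf Y)\,M^{\wedge k}\varphi_{\mathbf y}\big]. \tag{5.5}$$
If $F\in\mathcal P(A)$, then $w_kF$ vanishes outside $A^k$.

Let $\bar K$ be the operator with kernel $\overline{K(x,y)}$ and put $J=I-\bar K$, so that $(1-p)I\le J\le I$. Tensor powers of these operators act on $\mathcal L_k$ through the variables $y_1,\dots,y_k$. Set
$$c_k(F,G)=\langle w_kF,J^{\otimes k}w_kG\rangle_{\mathcal L_k}.$$

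The next lemma is a probabilistic form of the Araki–Wyss representation of free fermions [1]. For projections, the determinant identity in its proof is [7, Lemma 1].

**Lemma 5.2.** *For $F,G\in\mathcal P(\mathbb R^d)$,*
$$\operatorname{Cov}(F(\mathbf Y),G(\mathbf Y))=\sum_{k\ge1}c_k(F,G).$$
*If $F\in\mathcal P(A)$ and $G\in\mathcal P(B)$ with $A,B$ disjoint, then*
$$\sum_{k>N}|c_k(F,G)|\le p^N\sqrt{\operatorname{Var}F(\mathbf Y)\operatorname{Var}G(\mathbf Y)}. \tag{5.6}$$

*Proof.* By bilinearity it suffices to prove the first formula for $F=e_g$ and $G=e_{g'}$. For distinct points outside the configuration, $D_{\mathbf y}e_g=g(y_1)\cdots g(y_k)\,e_g$. So (5.1) gives, for almost every $\mathbf y$,
$$w_ke_g(\mathbf y)=\mathbb Ee_g(\mathbf Y)\ t_g(y_1)\wedge\dots\wedge t_g(y_k),\qquad t_g(y)=g(y)(I+S_g)^{-1}\varphi_y .$$
The Hilbert–Schmidt operator $V_g=gK^{1/2}(I+S_g)^{-1}$ satisfies $(V_gu)(y)=\langle t_g(y),u\rangle$. Expanding the right side, one checks that
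$$I+S_{g+g'+gg'}=(I+S_{g'})\big(I+V_{g'}^*(I-K)V_g\big)(I+S_g).$$
Put $a_j(y)=\langle b_j,t_g(y)\rangle$ and $a'_i(y)=\langle b_i,t_{g'}(y)\rangle$. Then $\langle b_i,V_{g'}^*(I-K)V_gb_j\rangle=\langle a_j,Ja'_i\rangle$. Since $e_ge_{g'}=e_{g+g'+gg'}$, taking determinants yields
$$\frac{\mathbb E[e_g(\mathbf Y)e_{g'}(\mathbf Y)]}{\mathbb Ee_g(\mathbf Y)\,\mathbb Ee_{g'}(\mathbf Y)}=1+\sum_{k\ge1}\sum_{|Q|=k}\det[\langle a_j,Ja'_i\rangle]_{i,j\in Q}.$$
The coordinate of $t_g(y_1)\wedge\dots\wedge t_g(y_k)$ on $b_Q$ is $\det[a_j(y_l)]_{j\in Q,\,l\le k}$. By Andréief's identity, the $k$-th term above is $c_k(e_g,e_{g'})$ divided by the product of the two means. This proves the first formula.

Now let $u\in L^2(A)$ and $v\in L^2(B)$ satisfy $\langle u,Ju\rangle=\langle v,Jv\rangle=1$. After changing the phase of $v$, we have $\langle u,Jv\rangle=-s$ with $s\geq0$. Since $\|u+v\|=\|u-v\|$,
$$2-2s=\langle u+v,J(u+v)\rangle\ge(1-p)\langle u-v,J(u-v)\rangle=(1-p)(2+2s).$$
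Hence $s\le p/(2-p)\le p$, which is Wielandt's inequality. Writing $J_A,J_B$ for the compressions of $J$ to $L^2(A)$ and $L^2(B)$, we get $\mathbf 1_AJ\mathbf 1_B=J_A^{1/2}\Gamma J_B^{1/2}$ with $\|\Gamma\|\le p$. Taking tensor powers,
$$|c_k(F,G)|\le p^k\sqrt{c_k(F,F)\,c_k(G,G)}.$$
Then (5.6) follows from the Cauchy–Schwarz inequality and the first formula. ∎

### 5.3. The terms of low order

This is the central step. Put
$$\mathcal E_k(G)=\mathbb E\sum_{\mathbf s\subset\mathbf Y,\ |\mathbf s|=k}\big|D_{\mathbf s}G(\mathbf Y\setminus\mathbf s)\big|^2 .$$

**Lemma 5.3.** *Let $A,B,\varepsilon,\kappa$ be as in Proposition 3.1. For $F\in\mathcal P(A)$, $G\in\mathcal P(B)$, $k\geq1$ and $\eta>0$,*
$$|c_k(F,G)|\le(1-p)^{-k}\Big(\sqrt{\kappa(\eta)}+\frac{\sqrt k\,\varepsilon}{(1-p)\eta}\Big)\sqrt{\operatorname{Var}F(\mathbf Y)\;\mathcal E_k(G)}.$$

*Proof.* Write $w=w_kF$ and $m_y=M\varphi_y$, and consider the random function
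$$\xi(\mathbf y)=D_{\mathbf y}G(\mathbf Y)\,m_{y_1}\wedge\dots\wedge m_{y_k},$$
which vanishes outside $B^k$ and has mean $w_kG$. From Lemma 5.2 and $J\ge(1-p)I$ on the one hand, and from (5.2) and $M^2\le(1-p)^{-1}M$ on the other, we get
$$\|w\|_{\mathcal L_k}^2\le(1-p)^{-k}\operatorname{Var}F(\mathbf Y),\qquad\mathbb E\|\xi\|_{\mathcal L_k}^2\le(1-p)^{-k}\mathcal E_k(G). \tag{5.7}$$
As $\mathbf 1_AJ\mathbf 1_B=-\mathbf 1_A\bar K\mathbf 1_B$, we have $|c_k(F,G)|=|\langle w,\bar K^{\otimes k}\mathbb E\xi\rangle|$.

Write $\mathbf y=(y,\mathbf y')$. If $\lambda(y,\mathbf Y)=\langle\varphi_y,M\varphi_y\rangle$ vanishes, then $m_y=0$ because $M\ge0$, and so $\xi(y,\mathbf y')=0$. Thus $\xi=\xi_1+\xi_2$, where $\xi_1$ is the restriction of $\xi$ to the event $\{0<\lambda(y,\mathbf Y)<\eta K(y,y)\}$, and $\xi_2$ is its restriction to the event where $\lambda(y,\mathbf Y)$ is positive and at least $\eta K(y,y)$.

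*The part $\xi_1$.* By the Cauchy–Schwarz inequality, $\|\mathbb E\xi_1(\mathbf y)\|^2\le\kappa(\eta)\,\mathbb E\|\xi(\mathbf y)\|^2$ for almost every $\mathbf y$. Hence
$$|\langle w,\bar K^{\otimes k}\mathbb E\xi_1\rangle|\le\sqrt{\kappa(\eta)}\ \|w\|_{\mathcal L_k}\big(\mathbb E\|\xi\|_{\mathcal L_k}^2\big)^{1/2}. \tag{5.8}$$

*The part $\xi_2$.* Let $v=(I\otimes\bar K^{\otimes(k-1)})w$. Then $\|v\|_{\mathcal L_k}\le\|w\|_{\mathcal L_k}$, and $v(x,\mathbf y')=0$ unless $x\in A$. Therefore
$$|\langle w,\bar K^{\otimes k}\mathbb E\xi_2\rangle|\le\frac1{k!}\,\mathbb E\int\!\!\int_B\!\int_A|K(x,y)|\,\big|\langle v(x,\mathbf y'),\xi_2(y,\mathbf y')\rangle\big|\,dx\,dy\,d\mathbf y'. \tag{5.9}$$

For $m\in\mathcal H$, let $\iota_m:\mathcal H^{\wedge k}\to\mathcal H^{\wedge(k-1)}$ be the adjoint of $\omega\mapsto m\wedge\omega$. Where $\xi_2\ne0$, project $m_{y_2},\dots,m_{y_k}$ onto $m_y^\perp$. This writes $\xi_2(y,\mathbf y')=m_y\wedge\omega$ with $\|\xi_2(y,\mathbf y')\|=\|m_y\|\,\|\omega\|$. On the same event,
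$$\|m_y\|\ge\lambda(y,\mathbf Y)/\|\varphi_y\|\ge\eta\sqrt{K(y,y)}.$$
So, for every $u\in\mathcal H^{\wedge k}$,
$$|\langle u,\xi_2(y,\mathbf y')\rangle|\le\|\iota_{m_y}u\|\ \frac{\|\xi(y,\mathbf y')\|}{\eta\sqrt{K(y,y)}}. \tag{5.10}$$

The first factor is square integrable in $y$, with a deterministic bound. Indeed, for $|Q|=k-1$ let $u_Q=\sum_j\langle b_j\wedge b_Q,u\rangle b_j$. Then
$$\|\iota_mu\|^2=\sum_Q|\langle m,u_Q\rangle|^2,\qquad\sum_Q\|u_Q\|^2=k\|u\|^2 .$$
Since $\langle m_y,u_Q\rangle=\langle\varphi_y,Mu_Q\rangle$, inequality (2.1) gives
$$\int\|\iota_{m_y}u\|^2dy\le\sum_Q\|Mu_Q\|^2\le\frac{k\|u\|^2}{(1-p)^2}. \tag{5.11}$$

Insert (5.10) in (5.9) and apply the Cauchy–Schwarz inequality in all the variables, including the randomness. The result is at most
$$\Big(\frac1{k!}\mathbb E\int\!\!\int_B\!\int_A\|\iota_{m_y}v(x,\mathbf y')\|^2dx\,dy\,d\mathbf y'\Big)^{1/2}\Big(\frac1{k!}\mathbb E\int\!\!\int_B\!\int_A\frac{|K(x,y)|^2}{\eta^2K(y,y)}\|\xi(y,\mathbf y')\|^2dx\,dy\,d\mathbf y'\Big)^{1/2}.$$
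In the first factor, integrate over $y$ using (5.11). In the second, integrate over $x$ using the definition of $\varepsilon$. We obtain
$$|\langle w,\bar K^{\otimes k}\mathbb E\xi_2\rangle|\le\frac{\sqrt k\,\varepsilon}{(1-p)\eta}\,\|w\|_{\mathcal L_k}\big(\mathbb E\|\xi\|_{\mathcal L_k}^2\big)^{1/2}.$$
Together with (5.7) and (5.8), this proves the lemma. ∎

### 5.4. Conclusion of the proof

The quantity $\mathcal E_k(G)$ is not controlled by the variance of $G$ in general. Thinning supplies the missing control.

By density, it suffices to bound the covariance of $F(\mathbf X)$ and $G(\mathbf X)$ for $F\in\mathcal P(A)$ and $G\in\mathcal P(B)$ with $\operatorname{Var}F(\mathbf X)=\operatorname{Var}G(\mathbf X)=1$. Let $\tilde F(\mathbf x)$ and $\tilde G(\mathbf x)$ be the means of $F$ and $G$ over the $p$-thinning of $\mathbf x$. Since $\tilde e_g=e_{pg}$, we have $\tilde F\in\mathcal P(A)$ and $\tilde G\in\mathcal P(B)$. The variances of $\tilde F(\mathbf Y)$ and $\tilde G(\mathbf Y)$ are at most one. Given $\mathbf Y$, the thinnings in $A$ and $B$ are independent, so
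$$\operatorname{Cov}(F(\mathbf X),G(\mathbf X))=\operatorname{Cov}(\tilde F(\mathbf Y),\tilde G(\mathbf Y)).$$

For $y\in\mathbf Y$ put $\chi_y=(\mathbf 1_{\{y\in\mathbf X\}}-p)/\sqrt{p(1-p)}$. Then
$$e_g(\mathbf X)=\prod_{y\in\mathbf Y}\Big(1+pg(y)+\sqrt{p(1-p)}\,g(y)\chi_y\Big).$$
Expanding the product and using linearity, we find
$$G(\mathbf X)=\sum_{\mathbf s\subset\mathbf Y\text{ finite}}\Big(\frac{1-p}p\Big)^{|\mathbf s|/2}D_{\mathbf s}\tilde G(\mathbf Y\setminus\mathbf s)\prod_{y\in\mathbf s}\chi_y .$$
Given $\mathbf Y$, the products $\prod_{y\in\mathbf s}\chi_y$ are orthonormal. Hence
$$\sum_{k\ge1}\Big(\frac{1-p}p\Big)^k\mathcal E_k(\tilde G)=\mathbb E\operatorname{Var}(G(\mathbf X)\mid\mathbf Y)\le1,$$
and in particular $\mathcal E_k(\tilde G)\le(1-p)^{-k}$.

Lemmas 5.2 and 5.3, applied to $\tilde F$ and $\tilde G$, now give
$$|\operatorname{Cov}(F(\mathbf X),G(\mathbf X))|\le p^N+\Big(\sqrt{\kappa(\eta)}+\frac\varepsilon\eta\Big)\sum_{k=1}^N\sqrt k\,(1-p)^{-1-3k/2}.$$
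The last sum is at most $N^2(1-p)^{-3N}$, which proves (3.1). ∎

## 6. Proof of Theorem 3.4

Let $h=|C|^2$. By Plancherel's theorem, $\int h=|E|=\tau$. We first check that
$$\int|z_1|\,h(z)\,dz=\infty. \tag{6.1}$$
Let $\mathbf e$ be the first coordinate vector and put
$$\omega(t)=|E\,\triangle\,(E+t\mathbf e)|=\int|e^{2\pi itz_1}-1|^2h(z)\,dz .$$
This function is subadditive and tends to $2|E|$ at infinity. Choose $T$ with $\omega\ge|E|$ on $[T,\infty)$. For $0<t\le1$ we get $\omega(t)\ge|E|/\lceil T/t\rceil\ge|E|\,t/(T+1)$. So $\int_0^\infty\omega(t)t^{-2}dt=\infty$. By Tonelli's theorem this integral is a constant multiple of the one in (6.1).

Since $\int h=\tau$, every bounded Borel set $U$ satisfies
$$\operatorname{Var}\mathbf X(U)=\int h(z)\,|U\setminus(U+z)|\,dz .$$
Let $\Lambda_n=[-n,n]^d$ and let $P$ be a periodic union of slabs. By dominated convergence,
$$\frac{\operatorname{Var}\mathbf X(P\cap\Lambda_n)}{|\Lambda_n|}\longrightarrow V(P):=\int h(z)\operatorname{dens}\big(P\setminus(P+z)\big)\,dz,$$
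where $\operatorname{dens}$ denotes the volume fraction.

Fix $r>0$. For $\ell>r$, let
$$A_\ell=\{x:x_1\in[0,\ell-r]+2\ell\mathbb Z\},\qquad B_\ell=A_\ell+\ell\mathbf e .$$
These sets are at distance $r$, and the complement of their union has volume fraction $r/\ell$. Consequently
$$V(A_\ell\cup B_\ell)\le\frac{\tau r}\ell,\qquad V(A_\ell)\ge\frac1{2\ell}\int_{|z_1|\le\ell-r}|z_1|\,h(z)\,dz .$$
By (6.1), $V(A_\ell\cup B_\ell)/V(A_\ell)\to0$ as $\ell\to\infty$.

Let $U_\ell$ and $U'_\ell$ be the centred numbers of points in $A_\ell\cap\Lambda_n$ and $B_\ell\cap\Lambda_n$, both divided by the standard deviation of the first. If $n=n(\ell)$ grows fast enough, this standard deviation tends to infinity and $U_\ell+U'_\ell\to0$ in $L^2$.

The number of points of a DPP in a bounded set is distributed as a sum of independent Bernoulli variables [15, Theorem 7]. So $U_\ell$ converges in distribution to a standard normal variable $Z$, and $(U_\ell,U'_\ell)$ converges to $(Z,-Z)$. It follows that
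$$\mathbb P(U_\ell>0,\ U'_\ell<0)-\mathbb P(U_\ell>0)\,\mathbb P(U'_\ell<0)\longrightarrow\tfrac14 .$$
Thus $\alpha^*(r)=1/4$, and therefore $\rho^*(r)=1$. The last assertion of the theorem follows from Theorem 3.2. ∎
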